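\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\RR}{\mathcal R}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\YY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\nabla}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\allowdisplaybreaks

\title{\bf The $\infty$-Wasserstein distance equals the radius of the largest
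hole, with high probability, for diffusions on closed manifolds of dimension
at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a diffusion, possibly non-symmetric, run up to time $T$ on a closed
connected weighted Riemannian manifold of dimension $d\ge4$. We prove that,
with probability tending to one, the $\infty$-Wasserstein distance between its
empirical measure and its invariant measure is exactly the radius of the
largest unvisited ball. We also determine this common value up to a relative
error of order $1/\log T$ in probability. The identity includes the critical
dimension four, although its counterpart for independent points in the plane
is false.
\end{abstract}

\section{Introduction and main result}

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$,
with distance $\rho$. Take $V\in C^2(M)$ such that $\mu:=\e^V\vol$ has mass
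one, and a $C^1$ vector field $Z$ with $\dv_\mu Z=0$. Let $(X_t)_{t\ge0}$ be
the diffusion with generator
$$L:=\Delta+\nn V\,\nn+Z,$$
started at $x$ under $\P^x$. Its empirical measure
$\mu_T:=\frac1T\int_0^T\delta_{X_t}\d t$ converges to $\mu$. The speed in the
Wasserstein distances $\W_p$, $p<\infty$, is studied in \cite{WZ,WWZ,MT}.
Dimension four is critical, and there Trevisan, Wang and Zhu \cite{TWZ} proved
that
\begin{equation}\label{eq:TWZ}
\lim_{T\to\infty}\frac T{\log T}\,\E^x\big[\W_2^2(\mu_T,\mu)\big]
=\frac{\vol(M)}{8\pi^2}.
\end{equation}

We consider the strongest distance of this family. The number
$\W_\infty(\mu_T,\mu)$ is the least $s$ for which some coupling moves no mass
farther than $s$. Since the centre of an unvisited ball has to receive mass,
\begin{equation}\label{eq:trivial}
\W_\infty(\mu_T,\mu)\ge \RR_T:=\max_{y\in M}\min_{t\le T}\rho(y,X_t).
\end{equation}
For Brownian motion, the first order of $\RR_T$ is known from the cover time
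theorem of Dembo, Peres and Rosen \cite{DPR}; see also \cite{GdH}.

For $N$ independent uniform points in dimension at least three, $\W_\infty$
has the same order as the radius of the largest hole \cite{SY,GTS}. In the
critical dimension two it is of order $(\log N)^{3/4}N^{-1/2}$, by the theorem
of Leighton and Shor \cite{LS}, and a limiting constant exists \cite{COPW}.
There it exceeds both $\W_2$ and the radius of the largest hole by an
unbounded factor. Since \eqref{eq:TWZ} parallels the planar results
\cite{AST,AG}, one could expect a similar anomaly for diffusions in dimension
four. We show that, on the contrary, \eqref{eq:trivial} is an equality with
high probability.

Let $\omega_d$ be the volume of the Euclidean unit ball,
$\kappa:=d(d-2)\omega_d$ its capacity, and $m:=\min_M\e^V$. For large $T$,
define $r_T$ and $s_T$ by
\begin{equation}\label{eq:sT}
\kappa mT\,r_T^{d-2}=\frac d{d-2}\log T,\qquad
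\int_M\exp\big(-\kappa T\e^{V}s_T^{d-2}\big)\d\mu
=\Big(\frac{r_T}{\log T}\Big)^d .
\end{equation}
By Laplace's principle, $s_T/r_T\to1$.

\begin{theorem}\label{T1}
Let $M$, $V$, $Z$ be as above and let $d\ge4$. Then
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\ \inf_{x\in M}\P^x\big(\W_\infty(\mu_T,\mu)=\RR_T\big)=1,
\end{equation}
and
\begin{equation}\label{eq:tight}
\lim_{\Gamma\to\infty}\limsup_{T\to\infty}\ \sup_{x\in M}
\P^x\Big(\Big|\frac{\W_\infty(\mu_T,\mu)}{s_T}-1\Big|>\frac\Gamma{\log T}\Big)=0.
\end{equation}
\end{theorem}

For instance, if $d=4$ and $V$ is constant, then for every $Z$
$$\W_\infty^2(\mu_T,\mu)=\frac{\vol(M)}{2\pi^2T}
\big(\log T+\log\log T+O_\P(1)\big).$$
The leading term is four times that of \eqref{eq:TWZ}. For general $V$ and
$d=4$, the leading constant is $1/(2\pi^2m)$, so that it does depend on the
potential. The condition $d\ge4$ is necessary for \eqref{eq:main}. If $d\le3$,
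a small ball of radius $s$ is hit in unit time with probability at least $cs$,
whence $\RR_T=O_\P(T^{-1}\log T)$, while $\W_1(\mu_T,\mu)$ is at least of
order $T^{-1/2}$ by the central limit theorem. We make no claim about moments
of $\W_\infty$ or about a limit law in \eqref{eq:tight}.

Write $A^s:=\{\rho(\cdot,A)<s\}$. By Strassen's theorem \cite{St},
$\W_\infty(\nu,\mu)\le s$ as soon as
\begin{equation}\label{eq:Hall}
\nu(A^s)\ge\mu(A)\quad\text{for every closed }A\subset M.
\end{equation}
Thus \eqref{eq:main} resembles the classical fact that isolated vertices are
the last obstruction to a perfect matching in a random graph \cite{Bo}. The
proof has two parts.

In Sections \ref{sec:det}--\ref{sec:red} we show that, even for $s$ slightly
below $r_T$, only sets of small diameter have to be tested in
\eqref{eq:Hall}. In dimension four this requires a comparison of constants,
because the fluctuations at all larger scales also force displacements of
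order $r_T$. We remove these fluctuations by a vector field with supremum norm
at most about $r_T/\sqrt2$. Its increment at each scale is almost orthogonal
to the sum of the coarser ones. This costs only a factor two in variance,
because the inverse squared distance to an axis has mean two on $\mathbb S^3$.
On $\mathbb S^1$ that mean is infinite. Adapting a flux to its coarser part is
an idea used in \cite{AGGT} for planar matching with finite $p$.

In Section \ref{sec:holes} we study the largest holes. Their contact points
with the path turn out to be in general position, as in the covering theory of
Janson \cite{Ja}, so the distance to the path has sharp peaks. In Section
\ref{sec:proof} we deduce \eqref{eq:Hall} for small sets and all $s$ slightly
above $\RR_T$.

From now on $d\ge4$, $T$ is large, and
$$n:=\log T,\qquad r:=r_T,\qquad \lambda:=r/n,\qquad \EE(h):=\mu(|\nn h|^2).$$
Balls $B(x,s)$ are closed. Constants $c,C>0$ do not depend on $T$. All
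estimates are uniform in the starting point, which is usually omitted. An
event holds \emph{w.h.p.} if its probability tends to one. It is
\emph{negligible} if its probability is $O(T^{-k})$ for every $k$.

We use the standard Sobolev, Poincar\'e and isoperimetric inequalities on $M$,
and the following standard bounds, where $p_t$ is the transition density with
respect to $\mu$:
\begin{equation}\label{eq:heat}
\begin{gathered}
p_t(x,y)\le Ct^{-d/2}\e^{-c\rho(x,y)^2/t},\quad
\P^x\Big(\sup_{t'\le t}\rho(x,X_{t'})\ge a\Big)\le C\e^{-ca^2/t}\quad(t\le1),\\
|p_t(x,y)-1|\le C\e^{-ct}\quad(t\ge1).
\end{gathered}
\end{equation}
We also use two inequalities of Wu \cite{Wu}, which do not require symmetry.
For bounded $f$, a Borel set $G$ and $v>0$, with $h$ ranging over nonnegative
$H^1$ functions with $\mu(h^2)=1$,
\begin{align}
\big\|\E^{\,\cdot}\e^{\int_0^Tf(X_t)\d t}\big\|_{L^2(\mu)}
&\le\exp\big(T\sup\nolimits_h\{\mu(fh^2)-\EE(h)\}\big),\label{eq:FK}\\
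\P^\mu(\mu_T(G)<v)&\le\exp\big(-T\inf\{\EE(h):\mu(h^21_G)<v\}\big).
\label{eq:Wu}
\end{align}

\section{Deterministic estimates}\label{sec:det}

We say that a probability measure $\nu$ satisfies $H(a,\varrho,R)$ if
$\nu(A^a)\ge\mu(A)$ for every closed $A$ such that $\diam A\ge\varrho$ and
either $A$ or $M\setminus A$ lies in a ball of radius $R$.

\subsection{From local to global transport}

\begin{proposition}\label{P:glue}
There is $c_0=c_0(M,V)>0$ with the following property. Let
$0<\delta\le1/3$, $0<a\le c_0R$, $R\le c_0$, $0\le\varrho\le a$ and
$(1+3\delta)a\le s\le2a$. Let $\nu$ and $u\mu$ be probability measures with
$\W_\infty(\nu,u\mu)\le\delta a$, and let $J$ be a bounded vector field with
$\dv_\mu J=u-1$ weakly. Assume that
\begin{enumerate}
\item[(i)] $u\mu$ satisfies $H(a,\varrho,R)$;
\item[(ii)] $\nu(A^s)>\mu(A)$ for every closed $A\neq\emptyset$ with
$\diam A<\varrho$;
\item[(iii)] $\Theta:=\big(|J|/a+2(1-u)_+-1\big)_+$ satisfies
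$\int_{B(x,R)}\Theta\d\mu\le c_0\delta^{d+1}aR^{d-1}$ for all $x$.
\end{enumerate}
Then $\W_\infty(\nu,\mu)\le s$.
\end{proposition}

The proof adapts the density estimates for almost minimizers of the perimeter
\cite{Ma}. We shall use that, for closed $A$ and
$\phi:=(1-\rho(\cdot,A)/t)_+$,
\begin{equation}\label{eq:ramp}
\begin{split}
(u\mu)(A^t)-\mu(A)&=\mu((u-1)\phi)+\int_{A^t\setminus A}\big((1-\phi)u+\phi\big)\d\mu\\
&\ge\mu((u-1)\phi)+\int_{A^t\setminus A}\min(u,1)\d\mu .
\end{split}
\end{equation}

\begin{proof}
Note that $\nu$ satisfies $H(a',\varrho,R)$ with $a':=(1+\delta)a$. The
functional $\mu(A)-\nu(A^s)$ is upper semicontinuous for the Hausdorff
distance, so it has a closed maximizer $A$. Suppose that the maximum is
positive. Then $E:=M\setminus A^s$ is not empty. We may enlarge $A$ to
$M\setminus E^s$, since this leaves $A^s$ unchanged.

Put $S:=A^{s-\delta a}\setminus A$ and fix $x\in S$. The sets
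$A_t:=A\cap B(x,t)$ and $E_t:=E\cap B(x,t)$ are nonempty for $t\ge s$.
Comparing $A$ with $A\cap\{\rho(x,\cdot)\ge t+2s\}$ and with
$A\cup\overline{E_t^s}$, we get
\begin{equation}\label{eq:compare}
\nu(A_t^s)\le\mu(A_{t+2s}),\qquad \mu(E_t^s)\le\nu(E_{t+2s}).
\end{equation}
If $\diam A_{4s}<\varrho$, then $A_{4s}=A_{2s}$, and the first inequality
contradicts (ii). So $\diam A_t\ge\varrho$ for $t\ge4s$. Let
$4s\le t\le R/4$ and $G_t:=E_t^{a'}$. Apply $H(a',\varrho,R)$ to the closure
of $A_t^{\delta a}$ and to $M\setminus G_{t+2s}$. With \eqref{eq:compare},
this gives
$$\mu(A_t^{\delta a})\le\mu(A_{t+2s}),\qquad
\mu(G_t^{\delta a})\le\mu(G_{t+2s}).$$
By isoperimetry, $\mu(G^{\delta a})^{1/d}\ge\mu(G)^{1/d}+c\delta a$ for every
nonempty subset $G$ of a small ball. Iterating, we find that $A$ and $E^{a'}$
both have measure at least $c(\delta R)^d$ in $B(x,R/2)$. These two sets are
at distance at least $\delta a$. The relative isoperimetric inequality and the
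coarea formula for $\rho(\cdot,A)$ therefore yield
$$\mu\big(S\cap B(x,R/2)\big)\ge c\,\delta a\,(\delta R)^{d-1}.$$

Sum this over a maximal family of points of $S$ at mutual distances larger
than $R$. For small $c_0$, (iii) gives $\int_S\Theta\d\mu\le\delta\mu(S)$.
Finally, by \eqref{eq:ramp} with $t=s-\delta a$,
$$\nu(A^s)-\mu(A)\ge\int_S\Big(1-(1-u)_+-\frac{|J|}{(1+\delta)a}\Big)\d\mu
\ge\int_S\frac{\delta-\Theta}{1+\delta}\d\mu\ge0 .$$
This contradiction proves \eqref{eq:Hall}.
\end{proof}

We need a linear version as well. Set
$$\|f\|_*:=\sup\{\mu(f\phi):\ \mu(\phi)=0,\ \mu(|\nn\phi|)\le1\}\le C\|f\|_\infty .$$
By the Hahn--Banach theorem, $\|f\|_*$ is the least value of $\|J\|_\infty$
among the fields with $\dv_\mu J=f-\mu(f)$. For its relation with $\W_\infty$
in the plane, see \cite[Proposition 1]{COPW}.

\begin{corollary}\label{C:glue}
Let $\delta>0$ be small and $0<\ell\le R\le c_0$. Let $f=\dv_\mu J$, with $J$
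bounded and $\|f\|_\infty\le\theta/\ell$. Suppose that
$|\mu(f\phi)|\le\theta\mu(|\nn\phi|)$ for every Lipschitz $\phi$ supported in
a ball of radius $2R$, and that
$$\int_{B(x,R)}(|J|/\theta-1)_+\d\mu\le c_0\delta^{d+3}\ell R^{d-1},\qquad x\in M.$$
Then $\|f\|_*\le(1+C\delta)\theta$, with $C=C(M,V)$.
\end{corollary}

\begin{proof}
Put $t:=\delta^2\ell/\theta$, $u:=1+tf$ and $a:=(1+\delta)t\theta$. We have
$|u-1|\le\delta^2$ and $(1+\delta)^{-1}+2\delta^2\le1$. Hence \eqref{eq:ramp}
gives $H(a,0,R)$, and (iii) holds for the field $tJ$. Proposition
\ref{P:glue} gives $w:=\W_\infty(u\mu,\mu)\le(1+C\delta)t\theta$.

Let $\hat P$ be the symmetric semigroup of $\Delta+\nn V\nn$ at time
$(\delta\ell)^2$, with kernel $\hat p$. The usual gradient estimates give
$\mu(|\phi-\hat P\phi|)\le C\delta\ell\,\mu(|\nn\phi|)$,
$|\nn\hat P\phi|\le(1+C\delta)\hat P|\nn\phi|$, and
$$\int_M\sup_{B(x,w)}\hat p(\cdot,y)\,\mu(\mathrm dx)\le1+\frac{Cw}{\delta\ell}\le1+C\delta .$$
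Using an optimal coupling of $u\mu$ and $\mu$, we conclude that
$$\mu(f\phi)\le\frac wt\int_M\sup_{B(x,w)}|\nn\hat P\phi|\,\mu(\mathrm dx)
+C\delta\theta\mu(|\nn\phi|)\le(1+C\delta)\theta\mu(|\nn\phi|).\qedhere$$
\end{proof}

\subsection{Energy of a local obstruction}

To first order, it costs energy $\kappa ma^{d-2}$ to empty a ball of radius
$a$ near a minimum of $V$. The next lemma shows that obstructions of
non-negligible diameter cost strictly more.

\begin{lemma}\label{L:energy}
For every $\delta_1\in(0,1)$ there are $\eps_1,R_1>0$ such that $h^2\mu$
satisfies $H(a,\delta_1a,R_1)$ whenever $0<a\le R_1$, $h\ge0$, $\mu(h^2)=1$
and $\EE(h)\le(1+\eps_1)\kappa ma^{d-2}$.
\end{lemma}

\begin{proof}
Let $m':=(1-\eps_1)m$, and define $\rad G$ by $\mu(G)=m'\omega_d(\rad G)^d$.
Sets of small enough measure have weighted perimeter at least
$dm'\omega_d(\rad G)^{d-1}$. Indeed, as in \cite{BM}, apply the Euclidean
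$L^1$ Sobolev inequality to $\chi1_G$, for $\chi$ in a fine partition of
unity, and absorb the error $C\mu(G)$. In particular
$\rad G^a\ge\rad G+a$ for nonempty $G$, as long as $G^a$ has small measure.

Let $h^+$ and $h^-$ be the decreasing and increasing rearrangements of $h$, as
functions of $\rad$. For a small fixed $t_0$, the P\'olya--Szeg\H o argument
gives
$$dm'\omega_d\int_0^{t_0}|(h^\pm)'(t)|^2t^{d-1}\d t\le\EE(h).$$
The Poincar\'e and Chebyshev inequalities give
$|h^\pm(t_0)-1|\le C(t_0)\EE(h)^{1/2}$. Put $\gamma:=(d-2)/2\ge1$. By
Cauchy--Schwarz, for all sufficiently small $t$,
$$h^-(t)\ge1-(a'/t)^\gamma,\qquad h^+(t)\le1+(a'/t)^\gamma,
\qquad\text{where }a':=(1+4\eps_1)a .$$
We choose $R_1$ so small that all these facts apply to the sets below.

Suppose that $A$ lies in a ball of radius $R_1$ and $\diam A\ge\delta_1a$. Put
$b:=\rad A^a$. Since $A^a$ contains two open balls of radius $a$ with centres
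at least $\delta_1a$ apart, $b\ge(1+c\delta_1)a$ with $c=c(d)$. For small
$\eps_1$ we then have $(d-1)b(a'-a)\le a(b-a)$. Using
$t^\gamma-a'^\gamma\ge(t-a')^\gamma$ and Bernoulli's inequality,
$$\frac1{m'\omega_d}\int_{A^a}h^2\d\mu\ge d\int_{a'}^b(t-a')^{d-2}t\d t
\ge b(b-a')^{d-1}\ge(b-a)^d\ge(\rad A)^d .$$

Suppose instead that $M\setminus A$ lies in such a ball. We may assume
$G:=M\setminus A^a\ne\emptyset$. Put $b:=\rad G$. Using
$t^\gamma+a'^\gamma\le(t+a')^\gamma$ and the arithmetic-geometric mean
inequality,
$$\frac1{m'\omega_d}\int_Gh^2\d\mu\le d\int_0^b(t+a')^{d-2}t\d t
\le b(b+a')^{d-1}\le(b+a)^d\le(\rad G^a)^d .$$
Since $G^a\subset M\setminus A$, the claim follows by taking complements.
\end{proof}

\section{Estimates for the smoothed empirical measures}\label{sec:smooth}

Fix a small $\eps>0$. The constant in $O(\eps)$ depends only on $M$ and $L$;
other constants may depend on $\eps$.

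Choose finitely many $C^2$ charts, indexed by $\alpha$, with images in the
unit ball. They are $(1+\eps)$-bi-Lipschitz, and in each of them
$\mu=m_\alpha\,\mathrm dy$ for a constant $m_\alpha\ge m$. Such charts are
obtained from normal coordinates by replacing one coordinate with a normalized
primitive of the density. Choose also a smooth partition of unity
$\chi_\alpha$, and cutoffs $0\le\tilde\chi_\alpha\le1$ supported in the
charts, such that $\tilde\chi_\alpha=1$ near the support of $\chi_\alpha$ and
$\|\nn\tilde\chi_\alpha\|_{L^d(\mu)}\le\eps$. This is possible by taking a
logarithmic cutoff around each point before extracting a finite cover. In a
chart, derivatives and convolutions are Euclidean, $\|\cdot\|$ is the norm of
$L^2(\R^d)$, and $\zeta$ is the Fourier variable.

Let $\eta$ be a fixed smooth even probability density, rescaled to have
support in the ball of radius $\ell_0:=\eps r$. Define
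$$\xi_\alpha:=m_\alpha^{-1}\,\eta*\eta*[\tilde\chi_\alpha(\mu_T-\mu)].$$
The kernel $\sum_\alpha m_\alpha^{-1}\chi_\alpha(y)\,\eta*\eta(x-y)$ has
$\mu$-integral $1$ in $x$, and $\mu$-integral $1+O(r^2)$ in $y$. Normalizing it
in $y$ and applying it to $\mu_T$, we obtain a probability density $u$ with
\begin{equation}\label{eq:u}
\W_\infty(\mu_T,u\mu)\le3\eps r,\qquad
u=(1+O(r^2))\Big(1+\sum_\alpha\chi_\alpha\xi_\alpha\Big).
\end{equation}

Let $\ell_*$ be the smallest number of the form $n^{-20k}$, $k\in\mathbb N$,
with $\ell_*\ge n^2r$. Let $\Pi^\le$ and $\Pi^>$ be the Fourier projections on
$\{|\zeta|\le1/\ell_*\}$ and on its complement. The main result of this
section is the following.

\begin{proposition}\label{P:flux}
W.h.p.,
$\big\|\sum_\alpha\chi_\alpha\Pi^\le\xi_\alpha\big\|_*\le\big(2^{-1/2}+O(\eps)\big)r$.
\end{proposition}

\subsection{Concentration estimates}

We omit the index $\alpha$. For a number $\sigma$ with
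$\sigma^2=(2+O(\eps))/(mT)$, to be chosen in the next lemma, put
$$Y:=(\sigma m_\alpha)^{-1}(-\Delta)^{1/2}\eta*[\tilde\chi(\mu_T-\mu)],\qquad
\KK w:=\sigma(-\Delta)^{-1/2}\eta*w .$$
Then $\xi=\KK Y$, and $\sigma\ell_0^{2-d/2}\le Cr/\sqrt n$. For
$\ell_0<\ell\le1$, let $\HH_\ell\subset L^2(\R^d)$ consist of the functions
with spectrum in $\{|\zeta|\le1/\ell\}$. Let $\HH_{\ell_0}:=L^2(\R^d)$.

The first lemma compares $Y$ with white noise. Its computation is that of
\cite{GGW} and \cite[Lemma 2.6]{TWZ}.

\begin{lemma}\label{L:mgf}
One can choose $\sigma$ and $c>0$ such that, for $\ell\in[\ell_0,1]$ and
$\beta_\ell:=c(T\ell^{d-2})^{1/2}$,
$$\E\,\e^{\langle Y,g\rangle}\le C\ell^{-d/2}\e^{\|g\|^2/2},\qquad
g\in\HH_\ell,\ \|g\|\le\beta_\ell .$$
\end{lemma}

\begin{proof}
We have $\langle Y,g\rangle=\int_0^Tf(X_t)\d t$, where $f$ is
$(T\sigma m_\alpha)^{-1}\tilde\chi(-\Delta)^{1/2}\eta*g$ minus its $\mu$-mean.
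By Plancherel's identity and interpolation between $L^2$ and $L^\infty$,
$$\|f\|_{L^{d/2}(\mu)}+\ell^2\|f\|_\infty\le C(T\ell^{d-2})^{-1/2}\|g\|,$$
which is as small as we wish if $c$ is small. Let $\mu(h^2)=1$ and
$h_0:=h-\mu(h)$. The Sobolev--Poincar\'e inequality gives
$\mu(fh_0^2)\le\eps\EE(h)$ and
$\|\nn(\tilde\chi h_0)\|^2\le(1+O(\eps))\EE(h)/m$. Hence
$$\mu(fh^2)-\EE(h)\le\frac{2\|g\|\,\|\nn(\tilde\chi h_0)\|}{T\sigma}-(1-\eps)\EE(h)
\le\frac{(1+O(\eps))\|g\|^2}{mT^2\sigma^2}.$$
Choose $\sigma$ so that the last expression is at most $\|g\|^2/(2T)$. Now use
the Markov property at time $\ell^2$, the bound
$\|p_{\ell^2}(x,\cdot)\|_{L^2(\mu)}\le C\ell^{-d/2}$, and \eqref{eq:FK}.
\end{proof}

By a \emph{form} we mean a deterministic nonnegative quadratic form $Q$ of
trace class on $L^2(\R^d)$, identified with its operator. We write
$Q_y(w):=Q(w(\cdot+y))$.

\begin{lemma}\label{L:crude}
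For every form $Q$, outside a negligible event,
$\sup_{|y|\le10}Q_y(Y)\le n^2\tr Q$. In particular, for every $g\in L^2$,
$\sup_{|y|\le10}|g*Y(y)|\le n\|g\|$ outside a negligible event. The
probability bounds are uniform in $Q$ and $g$.
\end{lemma}

\begin{proof}
Since $\beta_{\ell_0}\asymp\sqrt n$, Lemma \ref{L:mgf} gives
$\P(|\langle Y,g\rangle|>t)\le T^C\e^{-ct\sqrt n}$ for unit $g$. With
$k:=n^{1.1}$, it follows that $\|\langle Y,g\rangle\|_{L^{2k}(\P)}\le Cn^{0.6}$.
Diagonalizing $Q_y$, we get $\|Q_y(Y)\|_{L^k(\P)}\le Cn^{1.2}\tr Q$. So the
event $Q_y(Y)>\frac14n^2\tr Q$ is negligible for each $y$. A union bound over
a grid of mesh $T^{-C'}$ suffices, because $\|\nn Y\|\le T^C$ always.
\end{proof}

The next lemma describes $Y$ in a window by an element of a small
deterministic set.

\begin{lemma}\label{L:greedy}
Fix $C_0$. Let $\ell\in[\ell_0,1]$ and $1\le\beta\le C_0\sqrt n$. Let
$B\subset\{|y|\le10\}$ be a ball of radius $R\in[\ell,n^{C_0}\ell]$, and let
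$\Pi$ be the projection on a radial set of frequencies, with range in
$\HH_\ell$. There is a deterministic set $\mathcal N\subset\{\|w\|\le\beta\}$
with at most $\exp(n^{0.6})$ elements such that, outside an event of
probability at most
$$\ell^{-d/2}\exp\big(n^{0.6}-\tfrac12\beta\min(\beta,\beta_\ell)\big),$$
some $w\in\mathcal N$ satisfies
\begin{equation}\label{eq:res1}
\Big|\int\psi\,\Pi\KK(Y-w)\d y\Big|\le n^{-1/10}r\int|\nn\psi|\d y
\end{equation}
for all Lipschitz $\psi$ supported in $B$. If $\ell=\ell_0$, we may also
require
\begin{equation}\label{eq:res2}
\sup_B\Big(|\KK(Y-w)|+r^{-1}|\nn\Delta^{-1}\Pi^>\KK(Y-w)|\Big)\le n^{-1/10}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the convolution kernels of $R\,\Pi\KK$ restricted to
$|\zeta|\le1/R$, and of $\nn\Delta^{-1}\Pi\KK$ restricted to $|\zeta|>1/R$. If
$\ell=\ell_0$, add those of $r\KK$ and $\nn\Delta^{-1}\Pi^>\KK$. By
Plancherel's identity, each component $g$ satisfies
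$$\|g\|+\ell\|\nn g\|\le\gamma:=Cr\sqrt{(\log n)/n}.$$
Since $\int|\psi|\le CR\int|\nn\psi|$, it is enough to obtain
$\sup_B|g*(Y-w)|\le2n^{1/3}\gamma$ for these $g$.

Let $\mathcal G$ consist of the vectors $g(y-\cdot)/\gamma$, for $y$ in an
$(\ell/n)$-net of $B$. It has at most $n^C$ elements. For
$S\subset\mathcal G$, let $P_S$ be the projection on the span of $S$. Apply
Lemma \ref{L:mgf} on a $(1/n)$-net of the unit sphere of each span with
$|S|\le\sqrt n$. These nets have $\exp(C\sqrt n\log n)$ points altogether. So,
outside an event of half the stated probability, $\|P_SY\|\le\beta$ for all
such $S$.

Start from $S=\emptyset$. As long as some $g'\in\mathcal G$ has
$|\langle Y-P_SY,g'\rangle|>n^{1/3}$, add it to $S$. Each step increases
$\|P_SY\|^2$ by at least $n^{2/3}$, so we stop after $O(n^{1/3})$ steps. Round
the final $P_SY$ to a point $w$ of a fixed $1$-net of the ball of radius
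$\beta$ in the span. Let $\mathcal N$ be the union of these nets. The desired
bound extends from the net to $B$, because
$|\nn g*(Y-w)|\le C(n+\beta)\gamma/\ell$ outside a negligible event, by Lemma
\ref{L:crude}.
\end{proof}

\begin{lemma}\label{L:sparse}
Let $d=4$ and fix $C_0$. Let $Q$ be a form with $Q(w)=Q(\Pi^\le w)$ and
$$\tr Q\le1-\eps,\qquad\|Q\|\le n^{-1/200},\qquad
\int_{\R^4}Q_y(w)\d y\le n^2\ell^4\|w\|^2 .$$
For every ball $B$ of radius at most $n^{C_0}\ell$, outside a negligible
event, the set $\{y\in B:Q_y(Y)>1\}$ has volume at most $n^8\ell^4$.
\end{lemma}

\begin{proof}
Let $k:=\lceil n\rceil$. Call $(y_1,\dots,y_k)$ admissible if
$\tr(Q_{y_i}Q_{y_j})\le n^{-4}$ for $i\ne j$. In that case
$\|Q_{y_i}^{1/2}Q_{y_j}^{1/2}\|\le n^{-2}$. Hence $A:=\sum_iQ_{y_i}$, which has
the same norm as the block matrix $(Q_{y_i}^{1/2}Q_{y_j}^{1/2})_{ij}$,
satisfies $\|A\|\le2n^{-1/200}$.

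We use Gaussian linearization, as in \cite{HKZ}. Put $t:=\eps n^{1/200}/4$,
let $g$ be a centred Gaussian vector with covariance $tA$, and set
$\Psi(w):=\E_g[\e^{\langle w,g\rangle};\|g\|\le n]$. If $A(w)=k$, then
$\|tAw\|^2\le tk$ and $\E\|g\|^2\le tk$, so
$$\Psi(w)=\e^{tk/2}\,\P_g(\|g+tAw\|\le n)\ge\tfrac12\e^{tk/2}.$$
As $\Psi$ is even and convex, the lower bound also holds if $A(w)\ge k$. Since
$n\le\beta_{\ell_*}$ and $t\|A\|\le\eps/2$, Lemma \ref{L:mgf} gives
$$\E\Psi(Y)\le T^C\det(1-tA)^{-1/2}\le T^C\e^{(1-\eps/2)tk/2}.$$
Therefore $\P(A(Y)\ge k)\le\exp(-cn^{1+1/200})$.

For each $y$ we have $\int\tr(Q_yQ_z)\d z\le n^2\ell^4$, so a point $y$
excludes a volume at most $n^6\ell^4$ of partners. If the set in the statement
has volume larger than $n^8\ell^4$, its admissible $k$-tuples thus have volume
at least $\ell^{4k}$. By Fubini's theorem and Markov's inequality, this has
probability at most $n^{Ck}\exp(-cn^{1+1/200})$.
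\end{proof}

\subsection{A transversal flux in dimension four}

Let $d=4$ and $K:=\lceil1/\eps\rceil$. A \emph{band} is a set
$I=\{1/\ell<|\zeta|\le1/\ell'\}$ with
$$\ell'\ge\ell_*,\qquad\ell\le n^{-40K},\qquad n^{20}\le\ell/\ell'\le n^{20K}.$$
Let $\Pi_I$ be the associated projection. Put
$F_I:=\sigma^{-1}\nn\Delta^{-1}\Pi_I\xi$ and $R:=n^{30K}\ell$. If $\Omega$ is
an antisymmetric matrix field, then $(\dv\Omega)_i:=\sum_k\partial_k\Omega_{ik}$
is divergence free.

\begin{lemma}\label{L:band}
Fix a band $I$, a Euclidean norm $|\cdot|$ within a factor $1+O(\eps)$ of the
standard one, a unit vector $e$ for this norm, and
$\theta\in[\sqrt{\eps n},\sqrt n]$. There is a smooth antisymmetric field
$\Omega$ such that $J:=F_I+\dv\Omega$ has the following properties in the
chart, outside a negligible event. First, $|J|\le n^3$ and
$|\Omega|\le n^3\ell$. Second,
\begin{equation}\label{eq:band}
\max_{0\le t\le\theta}|te+J|^2\le\theta^2+\frac{1+O(\eps)}{4\pi^2}\log\frac\ell{\ell'}
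\end{equation}
except on a set of volume at most $Cn^8\ell^4$ in each ball of radius $2R$.
\end{lemma}

\begin{proof}
After a linear change of variables the norm is the standard one. Then
$\dv F_I$ is obtained from $Y$ by a multiplier of modulus at most
$(1+O(\eps))/|\zeta|$, supported in $1/(2\ell)\le|\zeta|\le2/\ell'$. The
subscript $\perp$ refers to $e^\perp$. Put $\tau:=n^{-2/5}$ and
$\Lambda:=n^{1/25}$.

Write $\dv F_I=f_1+f_2$, where $f_1$ carries the frequencies with
$|\zeta_\perp|\ge\tau|\zeta|$. Define
$$j:=\nn_\perp\Delta_\perp^{-1}f_1,\qquad a:=\partial_e^{-1}f_2 .$$
The field $W:=j+ae-F_I$ is divergence free. So $W=\dv\Omega^0$, where
$\Omega^0_{ik}:=\Delta^{-1}(\partial_kW_i-\partial_iW_k)$. We regard $|j|^2$,
$a^2$ and similar expressions, evaluated at a point, as forms in $Y$. Since
$\int_{\mathbb S^3}|\zeta_\perp|^{-2}=4\pi^2$, Plancherel's identity gives
\begin{equation}\label{eq:v}
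\tr|j|^2\le v:=\frac{1+O(\eps)}{4\pi^2}\log\frac\ell{\ell'}\asymp\log n,\qquad
\tr a^2\le C\tau^3v,\qquad\tr|\Omega^0|^2\le C\ell^2v .
\end{equation}

Next we compensate the fluctuations of $|j|^2$. Let $A_t:=\e^{t\Delta_\perp}$
and $j_t:=A_tj$. Integrating the derivative of $t\mapsto A_{\Lambda t}|j_t|^2$,
we find $|j|^2=Q+\dv G$, where
$$Q:=2\int_0^\infty A_{\Lambda t}|\nn_\perp j_t|^2\d t,\qquad
G:=-(\Lambda+1)\int_0^\infty A_{\Lambda t}\nn_\perp|j_t|^2\d t .$$
Take $\Omega:=\Omega^0-(e\otimes G-G\otimes e)/(2\theta)$. Then
\begin{equation}\label{eq:J}
J=\Big(a-\frac{|j|^2-Q}{2\theta}\Big)e+j+\frac{\partial_eG}{2\theta},
\end{equation}
and the last two terms are orthogonal to $e$.

We have $\tr Q=\tr|j|^2\le v$. To bound $\|Q\|$, split $j_t$ according to
whether $t|\zeta_\perp|^2\le\Lambda^{-1/2}$. The first part gives a form of
trace at most $C\Lambda^{-1/2}v$. For the second part, bound the kernel of
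$A_{\Lambda t}$ by $(\Lambda t)^{-3/2}$, use Plancherel's identity on
$e^\perp$, and apply Cauchy--Schwarz in $\zeta\cdot e$. Its value at $w$ is at
most
$$C\int\frac{|\hat w(\zeta)|^2}{|\zeta_\perp|}
\int_{\Lambda^{-1/2}|\zeta_\perp|^{-2}}^\infty(\Lambda t)^{-3/2}\d t\d\zeta
\le C\Lambda^{-5/4}\|w\|^2 .$$
Hence $\|Q\|\le C\Lambda^{-1/2}v$.

By the product rule, $|\partial_eG|\le C\Lambda\tau^{-1}Q'$ and
$|G|\le C\Lambda Q''$, with
\begin{align*}
Q'&:=\int_0^\infty A_{\Lambda t}\Big(|\nn_\perp j_t|^2+\tau^2|\partial_ej_t|^2
+\frac{|j_t|^2}{t+\ell'^2}+\tau^2(t+\ell'^2)|\partial_e\nn_\perp j_t|^2\Big)\d t,\\
Q''&:=\int_0^\infty A_{\Lambda t}\big(\ell^{-1}|j_t|^2+\ell|\nn_\perp j_t|^2\big)\d t .
\end{align*}
Since $\tau|\zeta|\le|\zeta_\perp|$ on the spectrum of $j$, we have
$\tr Q'\le Cv\log n$ and $\tr Q''\le Cv\ell\tau^{-2}$. The uniform bounds on
$J$ and $\Omega$ now follow from Lemma \ref{L:crude}.

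The four forms
$$n^{-1/50}|j|^2,\qquad n^{11/10}a^2,\qquad(1-\eps)Q/v,\qquad n^{-1/50}Q'$$
satisfy the trace and norm conditions of Lemma \ref{L:sparse}. Their integrals
over all translations are Fourier multipliers bounded by
$C\ell^4(\tau^{-2}\log n+n^{11/10})$, so the last condition holds too. Apply
that lemma to $T^C$ balls of radius $4R$. Outside a set of the stated size,
all four forms are at most one. There we have $|j|\le n^{0.01}$,
$|a|\le n^{-0.55}$ and $|\partial_eG|\le Cn^{0.46}$. Expanding the square in
\eqref{eq:J} gives $|\theta e+J|^2=\theta^2+Q+o(1)$. Also $|J|\le\theta$, and
\eqref{eq:band} follows by convexity in $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:flux}]
Integration by parts and the $L^1$ Poincar\'e inequality give, with suprema
over the chart,
\begin{equation}\label{eq:comm}
\|\chi_\alpha\dv F\|_*\le C\sup|F|,\qquad
\|\nn\chi_\alpha\cdot\nn U\|_*\le C\sup|U| .
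\end{equation}
If $d\ge5$, the kernel of $\nn\Delta^{-1}\Pi^\le\KK$ has norm at most
$C\sigma\ell_*^{2-d/2}\le Cn^{-3/2}r$. Lemma \ref{L:crude} then gives the
bound $o(r)$. From now on $d=4$.

\smallskip\noindent\emph{Step 1: separated bands.}
For the unit ball $B$ of $\R^4$, the potential $(-\Delta)^{-1}1_B$ equals
$\frac14-\frac18|y|^2$ on $B$. So $\|(-\Delta)^{-1/2}1_B\|^2=\pi^2/12$, while
$B$ has perimeter $2\pi^2$. The Riesz rearrangement inequality, the
isoperimetric inequality and the coarea formula yield
\begin{equation}\label{eq:riesz}
\|(-\Delta)^{-1/2}\psi\|\le(48\pi^2)^{-1/2}\int|\nn\psi|\d y .
\end{equation}
Use Lemma \ref{L:greedy} on the whole chart, with $\ell=n^{-40K}$,
$\beta=n^{0.4}$ and $\psi=\chi_\alpha\phi$. By \eqref{eq:riesz}, the
frequencies $|\zeta|\le n^{40K}$ contribute $o(r)$ w.h.p.

The remaining frequencies form a union of annuli
$\{n^{20k}<|\zeta|\le n^{20(k+1)}\}$. Delete those with $k$ in a given residue
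class modulo $K$. What is left is a sequence of at most $n$ bands, with one
missing annulus between consecutive bands. For such a band $I$, with
parameters $\ell,\ell'$, let $f$ be the sum of
$\dv_\mu\sum_\alpha\chi_\alpha F_{\alpha,I'}$ over $I'=I$ and all preceding
bands $I'$. We claim that w.h.p., for all $I$,
\begin{equation}\label{eq:induct}
\|f\|_*\le\theta(\ell'),\qquad\text{where }
\theta(t)^2:=(1+C_1\eps)\Big(\eps n+\frac{\log(1/t)}{4\pi^2}\Big)
\end{equation}
and $C_1=C_1(M,L)$ is large.

The claim proves the proposition. Indeed, each annulus is kept for $K-1$ of
the $K$ residue classes, and
$\frac K{K-1}\sigma\theta(\ell_*)\le(2^{-1/2}+O(\eps))r$. Moving
$\chi_\alpha$ outside the divergence costs at most $C\sigma n^{1-40K}=o(r)$,
by \eqref{eq:comm} and Lemma \ref{L:crude}.

We prove \eqref{eq:induct} by induction, using Corollary \ref{C:glue} with
$\theta':=(\theta(\ell')^2-1)^{1/2}$ in place of $\theta$. Note that
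$\|f\|_\infty\le Cn/\ell'$ by Lemma \ref{L:crude}.

\smallskip\noindent\emph{Step 2: the local bound.}
Apply Lemma \ref{L:greedy} at scale $\ell'$, with $\Pi$ the projection on the
bands up to $I$, and with $\beta^2=12\log(1/\ell')+n^{0.8}$. We need at most
$C\ell'^{-4}$ balls of radius $4R$, so the total probability of failure is at
most $C\exp(n^{0.6}-n^{0.8}/2)$. Let $\phi$ be supported in a ball of radius
$2R$, and use \eqref{eq:res1} and \eqref{eq:riesz} with
$\psi=\chi_\alpha\phi$. Terms containing $\nn\chi_\alpha$ are at most
$Cn^2\mu(|\phi|)\le Cn^2R\,\mu(|\nn\phi|)$. We obtain
$$|\mu(f\phi)|\le\Big(\frac{(1+O(\eps))\beta}{\sqrt{48}\,\pi}+o(\sqrt n)\Big)\mu(|\nn\phi|)
\le\theta'\mu(|\nn\phi|).$$

\smallskip\noindent\emph{Step 3: adding one band.}
Let $f^-$ be the sum over the preceding bands, and $\theta:=\theta(n^{20}\ell)$.
By induction $f^-=\dv_\mu J^-$ with $|J^-|\le\theta$; for the first band take
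$J^-=0$. Mollify each $\chi_\alpha J^-$ in its chart at scale $n^{15}\ell$,
and call the sum $\tilde J$. Then
$$|\tilde J|\le\theta+n^{-4},\qquad|\nn\tilde J|\le\frac{C\theta}{n^{15}\ell},\qquad
\|f^--\dv_\mu\tilde J\|_*\le Cn^{15}\ell(\|f^-\|_\infty+\theta)\le Cn^{-4}.$$

In each chart consider the pairs formed by the Riemannian norm at some point
and a unit vector for that norm. Fix an $n^{-5}$-dense family of at most
$Cn^{35}$ such pairs, and apply Lemma \ref{L:band} to each. Let $(\varphi_k)$
be a partition of unity at scale $n^{10}\ell$, with
$\sum_k|\nn\varphi_k|\le C/(n^{10}\ell)$. On the support of
$\chi_\alpha\varphi_k$, select a pair whose norm is within $O(n^{-5})$ of the
Riemannian one and such that $\tilde J=t_{\alpha k}e_{\alpha k}+O(n^{-4})$,
with $0\le t_{\alpha k}\le\theta$. Let $\Omega_{\alpha k}$ and $J_{\alpha k}$
be the corresponding fields. Consider
$$\tilde J+\sum_\alpha\chi_\alpha F_{\alpha,I}
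+\sum_{\alpha,k}\dv(\chi_\alpha\varphi_k\Omega_{\alpha k}).$$
The last sum has zero $\mu$-divergence, since $\mu$ has constant density in
each chart. After a correction of size $Cn^{-4}$, we get a field $J$ with
$$\dv_\mu J=f,\qquad
J=\sum_{\alpha,k}\chi_\alpha\varphi_k\,(t_{\alpha k}e_{\alpha k}+J_{\alpha k})+O(n^{-4}).$$
Thus $|J|\le Cn^3$ everywhere. By \eqref{eq:band} and convexity,
$|J|\le\theta'$ except on a set of measure at most $Cn^{43}\ell^4$ in each
ball of radius $R$.

Corollary \ref{C:glue} now applies with $\delta=n^{-2}$ and with $\ell'/n$ in
place of $\ell$, because $\delta^7(\ell'/n)R^3\ge n^{70K-15}\ell^4$. It gives
$\|f\|_*\le(1+Cn^{-2})\theta'\le\theta(\ell')$, which is \eqref{eq:induct}.
\end{proof}

\section{Reduction to sets of small diameter}\label{sec:red}

\begin{proposition}\label{P:red}
For every $\delta_1\in(0,1)$ there is $\delta>0$ such that the following holds
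w.h.p., simultaneously for all $s$ with $|s-r|\le\delta r$. If
$\mu_T(A^s)>\mu(A)$ for every closed $A\ne\emptyset$ with
$\diam A<\delta_1r$, then $\W_\infty(\mu_T,\mu)\le s$.
\end{proposition}

\begin{proof}
Take $\eps_1$ from Lemma \ref{L:energy}, and choose $\delta\le1/100$ with
\begin{equation}\label{eq:margin}
(1+\eps_1)(1-10\delta)^{d-2}>1 .
\end{equation}
Put $a_0:=(1-10\delta)r$, $a:=(1-5\delta)r$ and $R:=n^{30}r$. Choose $\eps$ so
small that $3\eps r\le\delta a$ and that the bound in Proposition \ref{P:flux}
is at most $0.72\,r$. It suffices to verify, w.h.p., conditions (i) and (iii)
of Proposition \ref{P:glue}, with $\nu=\mu_T$, $\varrho=\delta_1a$ and the
density $u$ of \eqref{eq:u}.

Let $y$ range over a maximal $R$-separated subset of $M$. Apply Lemma
\ref{L:greedy} to a ball containing $B(y,3R)$, in each chart where
$\chi_\alpha$ does not vanish identically on $B(y,3R)$. We take $\ell=\ell_0$,
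$\Pi=\mathrm{Id}$ and $\beta=C_0\sqrt n$. For large $C_0$, w.h.p.\ all these
windows admit vectors $w_\alpha$ satisfying \eqref{eq:res1} and
\eqref{eq:res2}. By Lemma \ref{L:crude} we may also assume
$|\xi_\alpha|\le n$.

\smallskip\noindent\emph{Condition (iii).}
Let $U_\alpha:=\Delta^{-1}\Pi^>\xi_\alpha$. Lemma \ref{L:crude} gives
$\sup|U_\alpha|\le n\ell_*r=o(r)$. By \eqref{eq:u}, \eqref{eq:comm} and
Proposition \ref{P:flux},
$$u-1=\dv_\mu J,\qquad J=J_0+\sum_\alpha\chi_\alpha\nn U_\alpha,\qquad
\|J_0\|_\infty\le0.8\,a .$$
In a window, \eqref{eq:res2} therefore implies
$$\Theta\le C\sum_\alpha\chi_\alpha\big(r^{-2}|\nn\Delta^{-1}\Pi^>\KK w_\alpha|^2
+|\KK w_\alpha|^2\big).$$
By Plancherel's identity and the Sobolev inequality, the integral of the right
side over the window is at most
$C\sigma^2n(\ell_*^4r^{-2}+R^2)\le Cn^{88}r^d$. Since $rR^{d-1}\ge n^{90}r^d$,
condition (iii) holds.

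\smallskip\noindent\emph{Condition (i).}
Fix $y$, and classify the paths as above by the vector $(w_\alpha)_\alpha$ for
this window. There are at most $\exp(Cn^{0.6})$ classes. If $u,u'$ come from
the same class, then \eqref{eq:u} and \eqref{eq:res1} give
\begin{equation}\label{eq:type}
|\mu((u-u')\phi)|\le o(r)\,\mu(|\nn\phi|)
\end{equation}
whenever $\phi$ or $1-\phi$ is supported in $B(y,3R)$.

Suppose that some member $u'$ of a class has $(u'\mu)(A^a)<\mu(A)$, where $A$
is closed, $\diam A\ge\delta_1a$, and $A$ or its complement lies in $B(y,2R)$.
Fix one such pair $(u',A)$ for the class. This choice is deterministic. Put
$t:=\delta r$ and $A':=\overline{A^t}$. Every point of $A^a\setminus A^t$ is
within distance $a$ of a point at distance $t/2$ from $A$, and the latter is
the centre of an open ball of radius $t/2$ inside $A^t\setminus A$. A covering
argument gives
$$\mu(A^a\setminus A^t)\le C\mu(A^t\setminus A),\qquad\mu(A^t\setminus A)\ge cr^d .$$
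Use \eqref{eq:type} for the function of $\rho(\cdot,A)$ which decreases
linearly from $1$ to $0$ between $a_0+2t$ and $a_0+3t$. Together with
\eqref{eq:u}, it shows that \emph{every} path of the class satisfies
\begin{equation}\label{eq:viol}
\mu_T\big((A')^{a_0}\big)\le\mu(A)+o(1)\mu(A^t\setminus A)\le\mu(A')-cr^d .
\end{equation}

It remains to estimate the probability of \eqref{eq:viol} under $\P^x$. Put
$t_y:=\rho(x,y)^2/n^2$ if $\rho(x,y)\ge10R$, and $t_y:=r^2$ otherwise. By
\eqref{eq:heat}, outside one negligible event, the path spends time at most
$r^2$ in $B(y,3R)$ before $t_y$, for all $y$. Since $r^2/T$ and $R^d/T$ are
$o(r^d)$, \eqref{eq:viol} then implies that the empirical measure of
$[t_y,T]$ gives mass less than $\mu(A')$ to $(A')^{a_0}$. By the Markov
property, \eqref{eq:Wu} and Lemma \ref{L:energy}, this has probability at most
$$Ct_y^{-d/2}\exp\big(-(T-1)(1+\eps_1)\kappa ma_0^{d-2}\big).$$
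Now $\sum_yt_y^{-d/2}\le n^Cr^{-d}=T^{d/(d-2)+o(1)}$. By \eqref{eq:sT} and
\eqref{eq:margin}, the sum over all windows and classes tends to zero.
\end{proof}

\section{Geometry of the largest holes}\label{sec:holes}

Divide $[0,T]$ into $N:=\lceil n^4\rceil$ equal intervals. The part of the
path in the first $n^2$ time units of an interval is a \emph{gap}. The rest,
of duration $b:=T/N-n^2$, is a \emph{block}. By \eqref{eq:heat}, the blocks
can be coupled with independent stationary paths outside a negligible event,
and we treat them as such. Let $D(x)$ be the distance from $x$ to the union of
the blocks, and $\RR':=\max D$. Let $\TT(G)\le T\mu_T(G)$ be the total time
the blocks spend in $G$.

\begin{proposition}\label{P:loc}
The variables $(\RR'-s_T)/\lambda$ are tight as $T\to\infty$, and
$\RR_T=\RR'$ w.h.p.
\end{proposition}

\subsection{Hitting estimates}

\begin{lemma}\label{L:hit}
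Fix $C_0$. Let $y\in M$, $s\in[r/2,C_0r]$, and let $\tau$ be the hitting time
of $B(y,s)$.
\begin{enumerate}
\item[(a)] $\P^z(\tau\le t)\le C(r/\rho(y,z))^{d-2}+Ctr^{d-2}$ for $t\ge1$.
\item[(b)] $N\,\P^\mu(\tau\le b)=\kappa T\e^{V(y)}s^{d-2}+O(n^{-2})$.
\item[(c)] In normal coordinates at $y$, let $\phi$ be Euclidean harmonic on
$\{|z|>s\}$ and vanish at infinity. Assume that its boundary values lie in
$[0,1]$ and have $C^3$ norm at most $n$ as a function of the direction. Then,
for $s\le|z|\le C_0r$ and $1\le t\le b$,
$$\E^z[\phi(X_\tau);\tau\le t]=\phi(z)+O(n^{-2}).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After $\tau$, the path spends an expected time at least $cr^2$ in
$B(y,2s)$ within one time unit. Compare this with the expected time spent
there up to $t+1$, using $\int_0^{t+1}p_{t'}\d t'\le C(\rho^{2-d}+t)$.

(b) Let $\psi$ equal $\rho(y,\cdot)^{2-d}$ in a fixed neighbourhood of $y$,
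extended smoothly. Put $g:=1_{M\setminus B(y,s)}L\psi$ and
$\psi_s:=\min(\psi,s^{2-d})$. Then $|g|\le C\max(\rho(y,\cdot),s)^{1-d}$, so
$\E^z\int_0^b|g(X_t)|\d t\le C(s^{3-d}+b)$ for all $z$. The divergence theorem
gives $\mu(g)=\kappa\e^{V(y)}+O(s)$. Write $p:=\P^\mu(\tau\le b)$. Dynkin's
formula at $\tau\wedge b$ and stationarity give
$$s^{2-d}p-\E^\mu[\psi_s(X_b);\tau\le b]
=b\mu(g)-\E^\mu\Big[\int_\tau^bg(X_t)\d t;\tau\le b\Big].$$
The two expectations are $O(1)$ and $O(p(s^{3-d}+b))$. Hence
$p=\kappa b\e^{V(y)}s^{d-2}(1+O(n/N))$.

(c) On $B(y,nr)\setminus B(y,s)$ we have $|L\phi|\le n^C/r$, and the expected
exit time is at most $Cn^2r^2$. So Dynkin's formula up to this exit has error
$O(n^Cr)$, and the exit occurs before time $1$ except with probability
$O(n^2r^2)$. On the outer sphere, both $\phi$ and the probability of hitting
$B(y,s)$ within time $b$ are $O(n^{-2})$, the latter by (a).
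\end{proof}

By (a), a block meets $B(y,C_0r)$ during its first or last time unit with
probability $O(n/T)$. This is smaller than every power of $1/n$, and we absorb
it without further mention when applying the strong Markov property inside a
block. Taking $\phi(z)=(s/|z|)^{d-2}$ in (c), we get
\begin{equation}\label{eq:escape}
\P^z(\tau>t)\asymp a/r\qquad\text{if }\rho(y,z)=s+a,\quad\lambda/4\le a\le Cr,
\quad1\le t\le b.
\end{equation}
The upper bound also holds for $\rho(y,z)\le s+a$.

Next let $s\in[r/2,2r]$ and $h:=\rho(y,y')\ge\lambda$. For one block,
\begin{align}
N\,\P\big(\text{it meets }B(y,s)\text{ and }B(y',s)\big)
&\le Cn\big((r/h)^{d-2}+n/N\big),\label{eq:both}\\
N\,\P\big(\text{it meets }B(y',s)\text{ but not }B(y,s)\big)
&\ge c\min(h,r)/\lambda .\label{eq:one}
\end{align}
The first bound follows from (a) and (b). It implies the second one when
$h\ge C_2r$, for a large constant $C_2$. For $h\le C_2r$, consider the sphere
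about $y$ of radius $s+h/4$ if $h\le s$, and of radius $h+s/2$ otherwise. It
has a cap of aperture at least $c$ inside $B(y',s)$. By (b), the block reaches
the concentric sphere of twice that radius with probability at least $cn/N$.
By (c), it then first hits the smaller sphere in this cap with probability at
least $c$. Now \eqref{eq:escape} gives \eqref{eq:one}.

Let $\YY$ be a maximal $\lambda$-separated subset of $M$, and
$$q(y,s):=\exp(-\kappa T\e^{V(y)}s^{d-2}).$$
For $s\in[r/2,2r]$, (b) gives $\P(D(y)>s)=(1+o(1))q(y,s)$. This remains true
if a bounded number of blocks is discarded. Moving $y$ by $O(r)$ changes $q$
by a factor $1+o(1)$, and
\begin{equation}\label{eq:q}
-\partial_s\log q(y,s)\asymp1/\lambda,\qquad\sum_{y\in\YY}q(y,s_T)\asymp1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:loc}]
Let $S_s$ be the number of $y\in\YY$ with $D(y)>s$, and fix $\Gamma\ge2$.
Since $D$ is $1$-Lipschitz, \eqref{eq:q} gives
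$\P(\RR'\ge s_T+\Gamma\lambda)\le C\e^{-c\Gamma}$. For $s=s_T-\Gamma\lambda$
it gives $\E S_s\ge c\e^{c\Gamma}$. By \eqref{eq:both}, the events
$\{D(y)>s\}$ and $\{D(y')>s\}$ are independent up to a factor $1+o(1)$ if
$h=\rho(y,y')\ge nr$. For $h<nr$, \eqref{eq:one} bounds the conditional
probability of the second given the first by $\e^{-c\min(h,r)/\lambda}$. The
sum of these bounds over $y'$ is at most $C$. By Chebyshev's inequality,
$\P(S_s=0)\le C\e^{-c\Gamma}+o(1)$. This proves tightness.

If $|\RR'-s_T|<\Gamma\lambda$ and $\RR_T\ne\RR'$, then some gap meets
$B(y,2r)$ for some $y\in\YY$ with $D(y)>s_T-(\Gamma+1)\lambda$. Up to a
negligible error, a gap is independent of the blocks not adjacent to it. These
blocks miss $B(y,s_T-(\Gamma+1)\lambda)$ with probability at most
$\lambda^dT^{o(1)}$. By Lemma \ref{L:hit}(a), a gap meets on average at most
$C\lambda^{-d}n^2r^{d-2}$ of the balls $B(y,2r)$. The total probability is
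thus at most $T^{-1+o(1)}$.
\end{proof}

\subsection{Occupation times and contact points}

For the rest of this section we fix $\Gamma$ and put $s_*:=s_T-\Gamma\lambda$.
By \eqref{eq:q}, $\sum_{y\in\YY}q(y,s_*-2\lambda)=O(1)$.

\begin{lemma}\label{L:time}
There is $\delta_1\in(0,1)$ such that w.h.p.\ the following hold for all
$x,x'\in M$.
\begin{enumerate}
\item[(a)] If $h:=\rho(x,x')\in[\lambda\log n,\delta_1r]$, then
$\TT\big(B(x,s_*)\cup B(x',s_*)\big)>T\mu(B(x,h))$.
\item[(b)] If $s\in[s_*,2r]$ and $D(x)\le s-\lambda n^{-1/5}$, then
$\TT(B(x,s))\ge\lambda^2n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G:=B(y,s)\cup B(y',s)$, where $0.9r\le s\le2r$ and possibly $y=y'$. Let
$\lambda\le a\le r/10$, and let $G_k$ be the same union with radii $s-ka$.
Write $\TT_1$ for the time one block spends in $G$. After the first visit to
$G_k$, $k\ge1$, the time needed to move a distance $a$ is spent in $G$, and it
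elapses no later than the first visit to $G_{k+1}$. Its Laplace transform at
$a^{-2}$ is at most $\e^{-c}$. Together with \eqref{eq:escape}, this gives
$$\E\big[\e^{-\TT_1/a^2};\text{ the block meets }G_k\text{ but not }G_{k+1}\big]
\le C\frac nN\,\e^{-ck}\,\frac ar,\qquad ka\le r/4 .$$
The blocks going deeper contribute at most $C(n/N)\e^{-cr/a}$. Summing over
$k$ and using independence,
\begin{equation}\label{eq:laplace}
\E\,\e^{-\TT(G)/a^2}\le\exp\big(-N\,\P(\text{a given block meets }G)+Ca/\lambda\big).
\end{equation}

(a) Replace $x,x'$ by nearest points $y,y'\in\YY$, and take $s=s_*-\lambda$.
Put $h':=\rho(y,y')\in[h/2,2h]$, and let $a$ be a small constant multiple of
$h'$. By \eqref{eq:laplace} and \eqref{eq:one},
$$\P\big(\TT(G)\le CTh'^d\big)\le Cq(y,s)\exp\big(-ch'/\lambda+C'Th'^{d-2}\big).$$
Since $Th'^{d-2}\le C(h'/\lambda)(h'/r)^{d-3}$ and $d\ge4$, the exponent is at
most $-ch'/(2\lambda)$ if $\delta_1$ is small. The sum over the pairs with
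$\frac12\lambda\log n\le h'\le2\delta_1r$ tends to zero.

(b) Put $t_1:=\lambda n^{-1/5}$, and take nets of mesh $t_1/4$ for the centre
and for the radius. If (b) fails, there is a pair $(y,s')$ in these nets with
$$s'\ge s_*-\lambda,\qquad D(y)\le s'-t_1/4,\qquad\TT(B(y,s'))<\lambda^2n^{-1/2}.$$
A given block meets $B(y,s'-t_1/4)$ and spends less than $\lambda^2n^{-1/2}$
in $B(y,s')$ with probability at most $C\exp(-cn^{1/10})$, by
\eqref{eq:heat}. The other blocks spend less than $\lambda^2$ there with
probability at most $Cq(y,s')$, by the proof of \eqref{eq:laplace} with
$a=\lambda$. The sum over blocks and pairs is at most $n^C\exp(-cn^{1/10})$.
\end{proof}

The last lemma shows that $D$ decays almost linearly near its highest values.

\begin{lemma}\label{L:peak}
There is $C_3=C_3(d)$ such that w.h.p.\ the following holds, provided
$|\RR'-s_T|<\Gamma\lambda$. If $0\le t\le\lambda$,
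$\rho(x,x')\le\lambda\log n$ and $D(x),D(x')\ge\RR'-t$, then
$\rho(x,x')\le(\log n)^{C_3}t$.
\end{lemma}

\begin{proof}
For $y\in\YY$ put $B^-:=B(y,s_*-2\lambda)$ and $B^+:=B(y,s_*+4\lambda\log n)$,
and use normal coordinates at $y$. Call a block \emph{grazing} if it meets
$B^+$ and misses $B^-$. By Lemma \ref{L:hit}(b), this has probability at most
$C(\log n)/N$. Let $\nu$ be the unit direction of its first point in $B^+$. We
need two further estimates for one block.

First, the probability that it is grazing and visits $B^+$ at a distance
larger than $rn^{-1/2}$ from its entrance point is at most $n^{-c}/N$. Indeed,
it reaches $B^+$ with probability at most $Cn/N$. Each doubling of the distance
from the entrance point, from $10\lambda\log n$ up to $rn^{-1/2}$, carries a
probability at least $c$ of hitting $B^-$, by scaling and uniform ellipticity.
The block survives these doublings with probability at most $n^{-c'}$. After
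its next visit to $B^+$, it misses $B^-$ with probability at most
$C(\log n)/n$, by \eqref{eq:escape}.

Second, let $\gamma:=(\log n)^{-d-1}$, and let $H$ be a linear hyperplane. The
probability that the block is grazing and $\nu$ is within $\gamma$ of $H$ is
at most $C\gamma(\log n)/N$. To see this, stop at $\partial B(y,3r)$. Apply
Lemma \ref{L:hit}(c) to $B^+$, with boundary values equal to $1$ within
$\gamma$ of $H$ and to $0$ beyond $2\gamma$. The Poisson formula gives
$\phi\le C\gamma$ on $\partial B(y,3r)$. Then use \eqref{eq:escape}.

Call $y$ \emph{degenerate} if all blocks miss $B^-$ and one of the following
occurs: some block behaves as in the first estimate, or the direction of some
grazing block is within $\gamma$ of the span of at most $d-1$ other such
directions. By independence, this has probability at most
$$C\big(n^{-c}+\gamma(\log n)^d\big)\,q(y,s_*-2\lambda).$$
So w.h.p.\ no $y\in\YY$ is degenerate.

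Now let $x\ne x'$ be as in the statement, and take $y\in\YY$ with
$\rho(x,y)\le\lambda$. All blocks miss $B^-$. Let $\nu_i$ be the directions of
the grazing blocks. Every matrix formed by at most $d$ of them has smallest
singular value at least $c\gamma^d\ge d\gamma_1$, where
$\gamma_1:=\gamma^{d+1}$. Let $D_i\ge D$ be the distance to the part of the
$i$-th grazing block inside $B^+$. On $B(y,2\lambda\log n)$, the distance to
any point of this part has gradient $-\nu_i+O(n^{-1/2})$. Hence, on that ball,
\begin{equation}\label{eq:affine}
D_i(z')=D_i(z)-\nu_i\cdot(z'-z)+O(n^{-1/2}|z'-z|).
\end{equation}

Put $h:=|x-x'|$. By the singular value bound, at most $d-1$ indices satisfy
$|\nu_i\cdot(x-x')|<\gamma_1h$. By the same bound, there is a vector $k$ with
$|k|\le1$ and $\nu_i\cdot k=-\gamma_1$ for these indices. Let
$z:=\frac12(x+x')+\frac14\gamma_1hk$. Using \eqref{eq:affine} from both $x$
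and $x'$, we get, for every $i$,
\begin{align*}
D_i(z)&\ge\RR'-t+\tfrac12|\nu_i\cdot(x-x')|-\tfrac14\gamma_1h\,\nu_i\cdot k-Cn^{-1/2}h\\
&\ge\RR'-t+\tfrac15\gamma_1^2h .
\end{align*}
Points outside $B^+$ are farther than $\RR'$ from $z$. Since $D(z)\le\RR'$, we
must have $D_i(z)\le\RR'$ for some $i$. Therefore $h\le5t/\gamma_1^2$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{sec:proof}

Fix $\Gamma$, and take $\delta_1$ from Lemma \ref{L:time}. We work on the
event $|\RR'-s_T|<\Gamma\lambda$. Discarding an event of probability $o(1)$,
we assume that $\RR_T=\RR'$ and that the conclusions of Proposition
\ref{P:red} and Lemmas \ref{L:time} and \ref{L:peak} hold. We also assume the
following modulus of continuity: for all $t\in(0,\lambda]$, the path moves by
less than $t$ during every subinterval of $[0,T]$ of length $ct^2/\log(1/t)$.
For small $c$ this holds w.h.p., by \eqref{eq:heat} and a union bound over
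dyadic $t$, since $T\le t^{2-d}$.

Let $\RR'<s<\RR'+\lambda$, and let $A\ne\emptyset$ be closed, with
$h:=\diam A<\delta_1r$. We claim that
\begin{equation}\label{eq:final}
\TT(A^s)>T\mu(A).
\end{equation}
Note that $A^s$ contains $B(x,\RR')$ for every $x\in A$. If
$h\ge\lambda\log n$, apply Lemma \ref{L:time}(a) to two points of $A$ at
distance $h$.

Suppose now that $h<\lambda\log n$. Let $x$ minimize $D$ on $A$, and put
$t:=\RR'-D(x)\ge0$. Recall that $T\lambda^{d-2}=Cn^{3-d}\le C/n$. There are
three cases.

If $t\ge\lambda n^{-1/5}$, then Lemma \ref{L:time}(b) gives
$\TT(A^s)\ge\lambda^2n^{-1/2}$, whereas
$T\mu(A)\le C\lambda^2(\log n)^d/n$.

If $0<t<\lambda n^{-1/5}$, then $h\le(\log n)^{C_3}t$ by Lemma \ref{L:peak}.
Some block visits $B(x,\RR'-t)$, so the modulus of continuity gives
$\TT(A^s)\ge ct^2/\log(1/t)$. As $t^{d-2}\log(1/t)$ is increasing for small
$t$,
$$\frac{T\mu(A)}{\TT(A^s)}\le C(\log n)^{dC_3}\,Tt^{d-2}\log(1/t)
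\le C(\log n)^{dC_3}n^{-2/5}<1 .$$

If $t=0$, then $A$ is a single point by Lemma \ref{L:peak}. The open set $A^s$
meets a block, so $\TT(A^s)>0=T\mu(A)$.

This proves \eqref{eq:final}. Since $s/r\to1$, Proposition \ref{P:red} gives
$\W_\infty(\mu_T,\mu)\le s$. Letting $s$ decrease to $\RR'=\RR_T$ and
recalling \eqref{eq:trivial}, we obtain $\W_\infty(\mu_T,\mu)=\RR_T$.
Consequently
$$\sup_{x\in M}\P^x\big(\W_\infty(\mu_T,\mu)\ne\RR_T\big)
\le\sup_{x\in M}\P^x\big(|\RR'-s_T|\ge\Gamma\lambda\big)+o(1).$$
Let $T\to\infty$ and then $\Gamma\to\infty$. Proposition \ref{P:loc} yields
\eqref{eq:main}, and then also \eqref{eq:tight}, because
$\lambda=(1+o(1))s_T/\log T$. \qed

\end{document}
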